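\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Reg{\mathrm{R}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Random utility learning in two-player games]{Tight Regret Rates for Random Utility Learning with Recency Bias in Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two random utility learners who play a fixed game for $T$ periods with $S$-step recency bias and constant learning parameters. Call a Random Utility Model $r$-regular if it satisfies the assumptions of Melo (2025) and its substitution effects have bounded relative derivatives up to order $r-1$. For $r=1$ this adds nothing to those assumptions. When $T/S^2$ exceeds a constant, the worst-case regret over $r$-regular models and games with $2^{2r+4}$ actions, under the best tuning, is of order $S\,(T/S^2)^{1/(4r+2)}$. The lower bound holds for models arbitrarily close to the multinomial logit, with a game that depends on $S$, $T$ and the learning parameters. Up to one logarithm, a single model attains it for all such $S$ and $T$. Every generalized nested logit is $r$-regular for all $r$. If the derivatives are bounded only in absolute terms, rare large shocks raise the worst-case exponent to at least $1/(3r+3)$.
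\end{abstract}

\maketitle

\section{Introduction}

In a Random Utility Model (RUM), an agent adds a random shock to the value of each alternative and selects the largest sum \cite{McF}. Melo \cite{Melo} turns this into a learning rule, the Social Surplus Algorithm (SSA), by taking the values to be cumulative payoffs. He proves that players who use the SSA in a repeated game have regret $O(\sqrt T)$. He also allows for $S$-step recency bias, which adds the average of the last $S$ payoff vectors to the values. His guarantees depend on the shocks through only two numbers: the expected largest shock and a bound on the Hessian of the social surplus.

Recency bias is known to help in games. The results of Syrgkanis et al.\ \cite{SALS} give regret $O(S^{1/2}T^{1/4})$ for all of these models when $S\le\sqrt T$. For the multinomial logit (MNL) with $S=1$ the rule is Optimistic Hedge. Its regret is polylogarithmic \cite{DFG}, and is even bounded in $T$ when the numbers of players and actions are fixed \cite{Ha2}. One might therefore hope that the guarantees for the MNL extend to all RUMs in games, as they do against an adversary. We show that they do not, and we find the rate that does hold for two players.

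Our results concern constant learning parameters and horizons $T$ that exceed a constant multiple of $S^2$. They are indexed by an order of regularity $r\ge1$, defined in Section \ref{s:model}, where $r=1$ corresponds to the assumptions of \cite{Melo}. Put
\[
\rho_r(S,T)=S\,\bigl(T/S^2\bigr)^{1/(4r+2)} .
\]

There are three contributions. First, two suitably tuned players with $r$-regular models have regret $O(\rho_r)$ in every game. For $r=1$ this is $O(S^{2/3}T^{1/6})$. Generalized nested logit (GNL) models are regular of every order, so for them the exponent can be made arbitrarily small.

Second, and this is the main result, the rate $\rho_r$ cannot be improved in $S$ or in $T$, for any $r$. We construct $r$-regular models on $2^{2r+4}$ alternatives such that every choice of learning parameters leads to regret $\Omega(\rho_r)$ in some two-player game. The model depends on $T/S^2$; a fixed model loses only a factor $\log(T/S^2)$. The choice probabilities can be kept within any prescribed factor $1\pm\delta$ of the MNL. So the fast rates of the MNL do not survive small errors in the shock distribution, and no finite order of regularity restores them.

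Third, the tails of the shocks matter. Regularity bounds derivatives in relative terms. If they are bounded only in absolute terms, the worst-case exponent is at least $1/(3r+3)$, which is larger than $1/(4r+2)$ for $r\ge2$.

Section \ref{s:model} sets up the model. Section \ref{s:upper} gives the upper bound and treats the GNL. Section \ref{s:lower} gives the lower bounds. Section \ref{s:lit} discusses earlier work, and Section \ref{s:final} lists what remains open. All proofs are in Appendix \ref{s:proofs}.

\smallskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|g\|_{C^k}$ for the largest supremum norm among $g,g',\dots,g^{(k)}$. For a sequence $(f_t)$ indexed by the integers,
\[
\Delta f_t=f_t-f_{t-1},\qquad \bar f_t=\frac1S\sum_{k=1}^S f_{t-k},\qquad \hat f_t=f_{t-1}+\frac{f_{t-1}-f_{t-1-S}}S .
\]
The map $f\mapsto\hat f$ is linear and fixes constants. We fix a smooth even function $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $S$, $T$, the learning parameters or the game.

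\section{The SSA with recency bias in two-player games}\label{s:model}

Let $A$ be a set of $N$ alternatives. A RUM is the law $F$ of a shock vector $\epsilon\in\RR^A$. Its social surplus is $\varphi(\theta)=\EE\max_{i\in A}(\theta_i+\epsilon_i)$, and $\nabla\varphi(\theta)$ is its vector of choice probabilities. The two assumptions of \cite{Melo}, written at unit scale, are as follows.

\begin{assumption}\label{a:1}
The law $F$ has mean zero, is absolutely continuous, and has full support.
\end{assumption}

\begin{assumption}\label{a:2}
The surplus is of class $C^2$, and $2\operatorname{Tr}\nabla^2\varphi(\theta)\le L$ for all $\theta$.
\end{assumption}

For $i\ne j$, the \emph{substitution effect} $W_{ij}=-\partial_i\partial_j\varphi\ge0$ is the rate at which $i$ loses probability as $j$ improves.

\begin{definition}\label{d:reg}
Let $r\ge1$ be an integer. A RUM on $N$ alternatives is \emph{$r$-regular with constant $L$} if it satisfies Assumptions \ref{a:1} and \ref{a:2}, $\varphi(0)\le L$, $\varphi\in C^{r+1}$, and
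\begin{equation}\label{e:reg}
|\partial^\alpha W_{ij}(\theta)|\le L\,W_{ij}(\theta)\qquad\text{for all $\theta$, $i\ne j$ and $1\le|\alpha|\le r-1$.}
\end{equation}
The set of these models is denoted by $\F_r(N,L)$.
\end{definition}

Condition \eqref{e:reg} is empty for $r=1$. For $r=2$ it says that substitution effects have bounded semi-elasticities.

A game is a pair of matrices $U_1,U_2\in[0,1]^{A\times A}$, where rows index a player's own action. In period $t\ge1$ the players use mixed strategies $x_{1t},x_{2t}$. As in \cite[Section 5]{Melo}, they observe the expected payoff vectors $u_{1t}=U_1x_{2t}$ and $u_{2t}=U_2x_{1t}$. Set $u_{pt}=0$ for $t\le0$ and $\theta_{pt}=\sum_{s\le t}u_{ps}$. Player $p$ has a surplus $\varphi_p$ and a learning parameter $\eta_p>0$, and follows the SSA with $S$-step recency bias \cite[Section 4.3]{Melo}:
\begin{equation}\label{e:ssa}
x_{pt}=\nabla\varphi_p\Bigl(\frac{\theta_{p,t-1}+\bar u_{pt}}{\eta_p}\Bigr)=\nabla\varphi_p\bigl(\hat\theta_{pt}/\eta_p\bigr).
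\end{equation}
This is optimistic Follow-the-Regularized-Leader (FTRL) with regularizer $\eta_p\varphi_p^*$. The regret of player $p$ is
\[
\Reg_p^T=\max_{i\in A}(\theta_{pT})_i-\sum_{t=1}^T\langle u_{pt},x_{pt}\rangle .
\]

\section{Regret bounds for regular models}\label{s:upper}

\begin{theorem}\label{t:upper}
For all $r,N,L$ there are constants $C_1,C$ with the following property. Let $T\ge S^2$. Suppose the two players follow \eqref{e:ssa} with possibly different models in $\F_r(N,L)$ and with $\eta_1=\eta_2=C_1\rho_r(S,T)$. Then in every game
\[
\max(\Reg_1^T,\Reg_2^T)\le C\rho_r(S,T).
\]
\end{theorem}

The proof combines two facts. A player's own movement lowers her regret, while the opponent's movement raises it only through the $r$-th differences of her payoffs. And the opponent cannot keep moving unless she moves too. The second fact is special to two players.

\subsection{The GNL model}
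The GNL model \cite{WK} has nests $k$, parameters $\lambda_k\in(0,1]$, and allocations $a_{ik}\ge0$ with $\sum_ka_{ik}=1$. With centered shocks, its surplus is
\[
\varphi(\theta)=\log\sum_k\Bigl(\sum_i(a_{ik}e^{\theta_i})^{1/\lambda_k}\Bigr)^{\lambda_k}.
\]
It includes the nested, cross-nested, paired combinatorial and ordered models considered in \cite{Melo}.

\begin{proposition}\label{p:gnl}
Every GNL model is $r$-regular for every $r$, with a constant that depends on the model and on $r$.
\end{proposition}

Thus, for any two GNL models and any $\gamma>0$, a suitable tuning gives regret $O(S(T/S^2)^{\gamma})$ in every two-player game when $T\ge S^2$.

\section{Lower bounds}\label{s:lower}

Suppose both players use the same model $F$, and let $\eta=(\eta_1,\eta_2)$. We write $\Reg(F,\eta,S,T)$ for the supremum of $\max(\Reg_1^T,\Reg_2^T)$ over all games.

\begin{theorem}\label{t:lower}
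Let $r\ge1$, $N=2^{2r+4}$ and $\delta\in(0,1/2]$. There are constants $L,C,c$, depending only on $r$ and $\delta$, such that the following hold.
\begin{itemize}
\item[(i)] For all $S\ge1$ and $T\ge CS^2$ there is $F\in\F_r(N,L)$ such that
\[
\Reg(F,\eta,S,T)\ge c\,\rho_r(S,T)\qquad\text{for all }\eta_1,\eta_2>0.
\]
\item[(ii)] There is a single $F\in\F_r(N,L)$ such that, for all $S\ge1$, $T\ge CS^2$ and $\eta_1,\eta_2>0$,
\[
\Reg(F,\eta,S,T)\ge \frac{c\,\rho_r(S,T)}{\log(T/S^2)}.
\]
\end{itemize}
In both parts, at every $\theta$, each choice probability of $F$ lies between $1-\delta$ and $1+\delta$ times the corresponding MNL probability.
\end{theorem}

Theorems \ref{t:upper} and \ref{t:lower}(i) together give the exact order.

\begin{corollary}\label{c:exact}
Fix $r\ge1$, $N=2^{2r+4}$ and a sufficiently large $L$. Uniformly over $S\ge1$ and $T\ge CS^2$,
\[
\sup_{F\in\F_r(N,L)}\ \inf_{\eta}\ \Reg(F,\eta,S,T)=\Theta\Bigl(S\,\bigl(T/S^2\bigr)^{1/(4r+2)}\Bigr).
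\]
\end{corollary}

Under the time-averaged distribution $T^{-1}\sum_tx_{1t}\otimes x_{2t}$, the best fixed deviation of player $p$ gains exactly $\Reg_p^T/T$. Hence $\rho_r/T$ is also the worst-case rate at which this distribution satisfies the coarse correlated equilibrium inequalities.

\subsection{The construction}
Let $d=2r+4$ and $A=\{-1,1\}^d$, so that an alternative $s$ is a list of $d$ binary attributes. We say that a RUM on $A$ has \emph{responses} $q_1,\dots,q_d$ if
\[
\sum_{s\in A}s_k\,\partial_s\varphi(\theta)=q_k(z_k)\qquad\text{whenever }\theta_s=b+\langle s,z\rangle\text{ with }b\in\RR,\ z\in\RR^d .
\]
In words, when values are additive, the mean of each attribute depends only on that attribute's score. Responses are nondecreasing and take values in $[-1,1]$. The MNL, with probabilities $\ell_s=e^{\theta_s}/\sum_{s'}e^{\theta_{s'}}$, has $q_k=\tanh$. Our first step is to perturb these responses without leaving the class of RUMs.

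\begin{lemma}\label{l:rum}
For every $r\ge1$ and $\delta\in(0,1/2]$ there are $\delta_1\in(0,1/10]$ and $C$ with the following property. Let $g_1,\dots,g_d$ be odd $C^r$ functions supported in $[-2,2]$ with $|g_k'|\le\delta_1$. Then there is a RUM satisfying Assumption \ref{a:1}, with responses $\tanh+g_k$, such that:
\begin{itemize}
\item[(i)] $\varphi\in C^{r+1}$ and $\varphi(0)\le C$;
\item[(ii)] the ratios $\partial_i\varphi/\ell_i$ and $W_{ij}/(\ell_i\ell_j)$ lie in $[1-\delta,1+\delta]$ everywhere;
\item[(iii)] $|\partial^\alpha W_{ij}|\le C\bigl(1+\max_k\|g_k\|_{C^{|\alpha|+1}}\bigr)\ell_i\ell_j$ for $|\alpha|\le r-1$.
\end{itemize}
\end{lemma}

The second step turns a small ripple in a response into regret. For $K>0$, define the filter
\[
(\mathsf Hf)(z)=\tfrac12f(z)-\tfrac14f(z+1/K)-\tfrac14f(z-1/K).
\]
Then $\mathsf H^rf(z)=\sum_{|j|\le r}H_jf(z+j/K)$, where $(-1)^jH_j\ge0$ and $\sum_j|H_j|=1$. The filter preserves $\sin(\pi Kz)$ and damps functions that vary slowly.

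\begin{proposition}\label{p:game}
For every $r\ge1$ and $a\in(0,1]$ there are $\gamma,c,C>0$ with the following property. Let $K\ge1/\gamma$, $M\ge1$ and $0<\lambda\le1/(KM)$. Let $F$ be a RUM on $\{-1,1\}^d$ with responses such that:
\begin{itemize}
\item[(a)] for some $\kappa\in[1/2,1]$, $q_k(z)=\kappa z$ for $|z|\le a$ and $k=1,2,3$;
\item[(b)] $q_4=\dots=q_d=q$, where $q$ is odd and $C^1$, $q(1)\ge1/3$, and $q'(z)\le2/(1+|z|)$;
\item[(c)] $|\mathsf H^rq(z)-\lambda\chi(z/M)\sin(\pi Kz)|\le\gamma\lambda e^{-|z|/M}$ for all $z$.
\end{itemize}
If $T\ge CS^2K^2\lambda^{-4}M^{-2}$, then $\Reg(F,\eta,S,T)\ge cKS$ for all $\eta_1,\eta_2>0$.
\end{proposition}

The idea is as follows. Let $\tau=K(S+1)$. The players use two attributes to sustain a slow cycle of frequency $\omega$. Recency bias predicts this cycle well, so it may lower the regret of player 1, but only by $O(\tau\omega^2)$ per period. The cycle drives other scores of player 2 through a very wide range. Twice per cycle those scores cross the ripple at speed $1/\tau$, however small $\omega$ is. Each crossing sends player 1 a burst of payoffs that oscillate too fast for her moving average, and adds about $\lambda^2M$ to her regret. The harm is linear in $\omega$ and the benefit is quadratic, so the harm dominates when the cycle is slow.

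An $r$-regular model can carry a ripple with $M=1$ and $\lambda$ of order $K^{-r}$. The condition on $T$ then reads $T/S^2\ge CK^{4r+2}$, which explains the exponent.

\subsection{Rare large shocks}
One could try to replace \eqref{e:reg} by absolute bounds on the derivatives of $\varphi$. This would allow a ripple to extend far into the tail of the shock distribution, and Theorem \ref{t:upper} would fail.

\begin{theorem}\label{t:tails}
Let $r\ge2$ and $N=2^{2r+4}$. There are $L,C,c$, depending only on $r$, with the following property. For all $S\ge1$ and $T\ge CS^2$ there is $F\in\F_1(N,L)$ whose surplus has continuous partial derivatives of orders $2,\dots,r+1$ bounded by $L$, and such that
\[
\Reg(F,\eta,S,T)\ge c\,S\,\bigl(T/S^2\bigr)^{1/(3r+3)}\qquad\text{for all }\eta_1,\eta_2>0 .
\]
\end{theorem}

\section{Related literature}\label{s:lit}

The model and the assumptions come from Melo \cite{Melo}. Optimistic FTRL is due to Rakhlin and Sridharan \cite{RS}. Syrgkanis et al.\ \cite{SALS} analyze it in games, including moving-average predictions. Their Proposition 9 and Theorem 11 yield $O(S^{1/2}T^{1/4})$ for any strongly convex regularizer and any fixed number of players. This is the best published bound we know for \eqref{e:ssa} with a general RUM.

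Chen and Peng \cite{CP} obtain $O(T^{1/6})$ for two players with the MNL and $S=1$, by bounding one player's path length in terms of the other's. Daskalakis, Fishelson and Golowich \cite{DFG} obtain polylogarithmic regret for the MNL by controlling higher differences of the payoffs in local norms. Ha \cite{Ha1,Ha2} sharpens their bound, and \cite{Ha1} does so by finite-difference interpolation. Our proof of Theorem \ref{t:upper} combines these ideas. What it adds is the extension to general models and windows, and the exponent $1/(4r+2)$ that the combination produces. Theorem \ref{t:lower} shows that Chen and Peng's exponent $1/6$, although loose for the MNL, is exact for the class of models in \cite{Melo}.

The closest lower bound is that of Dagan, Eisen, Erez and Koren \cite{DEEK}. For Optimistic Hedge they build three-player games in which two players cycle, and derive a regret lower bound that is exponential in the number of actions. The idea of converting a cycle into regret appears there. Our bound is polynomial in $T$ with a fixed number of actions. It also has no third player, so the player who suffers the regret must help to sustain the cycle. Chen and Peng \cite{CP} prove an $\Omega(\sqrt T)$ bound for Hedge without recency bias. As in both papers, our game is chosen after the learning parameters.

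Modified learning rules achieve constant regret in general games \cite{ALM,LFO}. Our lower bounds concern the rule \eqref{e:ssa} and do not apply to them. Finally, Lemma \ref{l:rum} uses the classical description of surplus functions by the signs of their mixed derivatives \cite{McF,FMB}. We include the short argument that we need.

\section{Final remarks}\label{s:final}

For two players with constant learning parameters and $T\ge CS^2$, the assumptions of \cite{Melo} guarantee regret $O(S^{2/3}T^{1/6})$ under recency bias, and nothing better in general. Each further order of regularity lowers the exponent by a known amount.

Several questions remain. We do not know whether the logarithm in Theorem \ref{t:lower}(ii) can be removed, or whether the exponent in Theorem \ref{t:tails} is tight. We have not optimized the dependence on $N$. Our lower bounds do not cover time-varying learning parameters, or one fixed game as $T\to\infty$.

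\begin{thebibliography}{99}
\bibitem{ALM} O. Abbadi, R. Laraki and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
\bibitem{CP} X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. \emph{NeurIPS}, 2020. arXiv:2006.04953.
\bibitem{DEEK} Y. Dagan, N. Eisen, L. Erez and T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.
\bibitem{DFG} C. Daskalakis, M. Fishelson and N. Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021. arXiv:2108.06924.
\bibitem{FMB} M. Fosgerau, D. McFadden and M. Bierlaire. Choice probability generating functions. \emph{Journal of Choice Modelling} 8, 2013.
\bibitem{Ha1} J. Ha. A logarithmic regret bound for Optimistic Hedge in general-sum games. arXiv:2609.19677, 2026.
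\bibitem{Ha2} J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839, 2026.
\bibitem{LFO} M. Liu, G. Farina and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
\bibitem{McF} D. McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.
\bibitem{Melo} E. Melo. Learning in random utility models via online decision problems. arXiv:2506.16030, 2025.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{SALS} V. Syrgkanis, A. Agarwal, H. Luo and R. E. Schapire. Fast convergence of regularized learning in games. \emph{NeurIPS}, 2015. arXiv:1507.00407.
\bibitem{WK} C.-H. Wen and F. S. Koppelman. The generalized nested logit model. \emph{Transportation Research Part B} 35, 2001.
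\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

We need two auxiliary results. The first is a standard interpolation inequality.

\begin{lemma}\label{l:interp}
Let $r\ge2$. Let $f$ be a vector-valued sequence on an interval $I$ of $n\ge n_0(r)$ integers, and let $\|\cdot\|$ be the seminorm of a positive semidefinite quadratic form. Then
\[
\sum\|\Delta f_t\|^2\le C_r\Bigl(n^{-2}\sum\|f_t\|^2+n^{2r-2}\sum\|\Delta^rf_t\|^2\Bigr),
\]
where each sum runs over the terms that involve only values of $f$ on $I$.
\end{lemma}

\begin{proof}
By diagonalizing the form, we may assume that $f$ is scalar. Write $f=P+e$, where $P$ is the polynomial of degree less than $r$ that agrees with $f$ at the first $r$ points. For $j<r$ the sequence $\Delta^je$ starts at zero, so $\|\Delta^je\|_{\ell^2}\le n\|\Delta^{j+1}e\|_{\ell^2}$. Hence $\|\Delta^je\|_{\ell^2}\le n^{r-j}\|\Delta^rf\|_{\ell^2}$. After rescaling $I$ to $[0,1]$, the equivalence of norms on polynomials of bounded degree gives
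\[
\|\Delta P\|_{\ell^2}\le C_rn^{-1}\|P\|_{\ell^2}\le C_rn^{-1}\bigl(\|f\|_{\ell^2}+\|e\|_{\ell^2}\bigr).
\]
Adding the bounds for $\Delta P$ and $\Delta e$ proves the claim.
\end{proof}

The second shows that linear dynamics with recency bias can be made to follow a prescribed exponential.

\begin{lemma}\label{l:delay}
Let $\mu\ne0$ be complex, with $\re\mu\le0$ and $S|\mu|$ below a small absolute constant. There are $\nu=\mu+O(|\mu|^2)$ and $\alpha=1+O(S|\mu|)$ such that the sequence defined by
\[
w_t=1\quad(t\le0),\qquad \Delta w_t=\nu\hat w_t\quad(t\ge1)
\]
satisfies $|w_t|,|\hat w_t|\le2$ and $\hat w_t=\alpha e^{\mu t}+O(S|\mu|2^{-t/S})$ for all $t\ge1$. The implied constants are absolute. If $\mu$ is real, so are $\nu$, $\alpha$ and $w_t$.
\end{lemma}

\begin{proof}
Let $b=1+(1-e^{-\mu S})/S=1+O(|\mu|)$ and $\nu=(e^\mu-1)/b$. Substituting $w_t=e^{\mu t}\xi_t$ turns the recursion into
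\[
\Delta\xi_t=\nu e^{-\mu(S+1)}\cdot\frac1S\sum_{k=1}^S\Delta\xi_{t-k}\qquad(t\ge1).
\]
The factor in front has modulus at most $1/2$, and $|\Delta\xi_t|\le C|\mu|$ for $-S<t\le0$. By induction, $|\Delta\xi_t|\le C|\mu|2^{-t/S}$ for all $t>-S$. So $\xi_t=\xi_\infty+O(S|\mu|2^{-t/S})$ for $t\ge-S$, and $\xi_\infty=1+O(S|\mu|)$. Since
\[
\hat w_t=e^{\mu(t-1)}\bigl[(1+1/S)\xi_{t-1}-e^{-\mu S}\xi_{t-1-S}/S\bigr],
\]
the claims hold with $\alpha=\xi_\infty be^{-\mu}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}
Constants here depend on $r,N,L$. Let $\eta$ be the common learning parameter, $h=1/\eta$ and $\varepsilon=hS$. We show that there is $\varepsilon_0\in(0,1]$ such that
\begin{equation}\label{e:goal}
h\Reg_1^T\le C+Ch^2\varepsilon^{4r}T\qquad\text{whenever }\varepsilon\le\varepsilon_0 .
\end{equation}
For $\eta=\rho_r/\varepsilon_0$ we have $\varepsilon\le\varepsilon_0$ and $h^2\varepsilon^{4r}T=\varepsilon^{4r+2}T/S^2\le1$. So \eqref{e:goal} and the symmetry between the players prove the theorem.

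We drop the player index in statements that hold for both players. Put $Q=\nabla\varphi$, $z_t=h\theta_t$ and $\tilde x_t=Q(z_t)$, so that $x_t=Q(\hat z_t)$. Let $D(z,z')=\varphi(z)-\varphi(z')-\langle Q(z'),z-z'\rangle$. Then
\[
\varphi(z_t)-\varphi(z_{t-1})-h\langle u_t,x_t\rangle=D(z_t,\hat z_t)-D(z_{t-1},\hat z_t).
\]
The shocks have mean zero, so $\varphi(z)\ge\max_iz_i$. Summing over $t$ gives
\begin{equation}\label{e:breg}
h\Reg^T\le L+\sum_{t=1}^T\bigl[D(z_t,\hat z_t)-D(z_{t-1},\hat z_t)\bigr].
\end{equation}
Note that $z_t-\hat z_t=h(u_t-\bar u_t)$ and $\hat z_t-z_{t-1}=h\bar u_t$. Let $X_p=\sum_{t=2}^T|\Delta x_{pt}|^2$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:parts}
\sum_{t=1}^T\langle u_{2t},\Delta\tilde x_{2t}\rangle\le1+\sum_{t=2}^T|\Delta u_{2t}|\le1+C\sqrt{TX_1}.
\end{equation}
We also use that, in any seminorm,
\begin{equation}\label{e:window}
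\|u_t-\bar u_t\|^2\le S\sum_{s=t-S+1}^t\|\Delta u_s\|^2 .
\end{equation}

\smallskip
\noindent\emph{The case $r=1$.} Let $V_p=\sum_{t=1}^T|u_{pt}-\bar u_{pt}|^2$. Applying \eqref{e:window} for $t>S$ gives $V_p\le CS+CS^2X_{3-p}$. Since $\varphi$ is convex and $Q$ is Lipschitz,
\[
c|Q(z)-Q(z')|^2\le D(z,z')\le C|z-z'|^2,\qquad |x_t-\tilde x_t|\le Ch|u_t-\bar u_t| .
\]
Insert these in \eqref{e:breg} and use $|\Delta x_t|\le|x_t-\tilde x_{t-1}|+|\tilde x_{t-1}-x_{t-1}|$. This yields
\[
h\Reg_1^T\le C+Ch^2V_1-cX_1\le C+C\varepsilon^2X_2-cX_1 .
\]
Next, $|\Delta\tilde x_t|^2\le C[D(z_t,z_{t-1})+D(z_{t-1},z_t)]=Ch\langle u_t,\Delta\tilde x_t\rangle$. By \eqref{e:parts},
\[
X_2\le C\sum_{t=1}^T|\Delta\tilde x_{2t}|^2+Ch^2V_2\le C+Ch\sqrt{TX_1}+C\varepsilon^2X_1 .
\]
For small $\varepsilon$ we obtain $h\Reg_1^T\le C+Ch\varepsilon^2\sqrt{TX_1}-cX_1$. Maximizing over $X_1\ge0$ gives \eqref{e:goal}.

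\smallskip
\noindent\emph{The case $r\ge2$.} The rows of the Hessian sum to zero, so
\[
\langle v,\nabla^2\varphi(z)v'\rangle=\sum_{i<j}W_{ij}(z)(v_i-v_j)(v'_i-v'_j).
\]
Let $\|v\|_z^2=\langle v,\nabla^2\varphi(z)v\rangle$, which is at most $C|v|^2$. Differentiating the displayed identity, and using \eqref{e:reg} and Cauchy--Schwarz, we get for $1\le k\le r$
\begin{equation}\label{e:local}
\|v\|_{z'}\le e^{C|z-z'|}\|v\|_z,\qquad \bigl|\nabla^kQ(z)[v_1,\dots,v_k]\bigr|\le C\|v_1\|_z|v_2|\cdots|v_k| .
\end{equation}
We will choose a large integer $m$ and then $\varepsilon_0$. Seminorms are compared only at points at distance $O(m\varepsilon)$. We take $\varepsilon_0$ so small that they differ by a factor of at most $2$. Put $E_p=\sum_{t=1}^T\|u_{pt}\|_{z_{pt}}^2$, using the Hessian of player $p$, and $E=E_1+E_2$.

\emph{Step 1: higher differences.} We have
\begin{equation}\label{e:dz}
\Delta\hat z_t=h\bigl[(1+1/S)u_{t-1}-u_{t-1-S}/S\bigr].
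\end{equation}
Hence $|\Delta\hat z_t|\le Ch$, and by \eqref{e:local},
\begin{equation}\label{e:XE}
X_p\le C\sum_{t=2}^T\|\Delta\hat z_{pt}\|_{\hat z_{pt}}^2\le Ch^2E_p .
\end{equation}
We claim that for $1\le k\le r$ and both players,
\begin{equation}\label{e:high}
|\Delta^kx_t|\le Ch^k\quad(t\ge3kS),\qquad\sum_{t=3kS}^T|\Delta^kx_t|^2\le Ch^{2k}E .
\end{equation}
We have just proved this for $k=1$. Suppose it holds for all orders below $k$. For $t\ge3kS$ put
\[
a_t=h^{-1}\|\Delta\hat z_t\|_{\hat z_t}+\sum_{j=2}^kh^{-j}|\Delta^j\hat z_t| .
\]
Payoffs are linear in the opponent's strategy, and $t-1-S\ge3(k-1)S$. So \eqref{e:dz}, \eqref{e:XE} and the induction hypothesis give $a_t\le C$ and $\sum_{t=3kS}^Ta_t^2\le CE$.

Let $\xi$ be the polynomial of degree at most $k$ with $\xi(s)=\hat z_s$ for $s=t-k,\dots,t$. By Newton's formula, on $[t-k,t]$ the derivative $\xi^{(j)}$ is a combination of $\Delta^j\hat z_t,\dots,\Delta^k\hat z_t$ with bounded coefficients. Therefore $|\xi^{(j)}(s)|\le Ch^j$ and $\|\xi^{(j)}(s)\|_{\xi(s)}\le Ch^ja_t$ for $1\le j\le k$. By the chain rule, $(Q\circ\xi)^{(k)}$ is a sum of terms $\nabla^lQ(\xi)[\xi^{(j_1)},\dots,\xi^{(j_l)}]$ with $j_1+\dots+j_l=k$. By \eqref{e:local}, each has norm at most $Ch^ka_t$. Finally, $\Delta^kx_t$ is a weighted average of $(Q\circ\xi)^{(k)}$ over $[t-k,t]$. This proves \eqref{e:high}.

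\emph{Step 2: the prediction error of player 1.} Let $V=\sum_{t=1}^T\|u_{1t}-\bar u_{1t}\|_{z_{1t}}^2$. Divide the periods after $(3r+1)S$ into blocks of length $mS$. At most $(m+3r+1)S$ periods of $[1,T]$ lie outside the complete blocks, and each contributes at most $C$ to $V$.

For a complete block, let $I$ be the block together with the $S$ periods before it, and freeze the seminorm at one period of $I$. By \eqref{e:window} and Lemma \ref{l:interp} with $n=(m+1)S$, the block contributes at most
\[
Cm^{-2}\sum_{t\in I}\|u_{1t}\|_{z_{1t}}^2+C_mS^{2r}\sum_{t\in I}|\Delta^ru_{1t}|^2 .
\]
Here only $C_m$ depends on $m$. Each period lies in at most two of the intervals $I$. By \eqref{e:high},
\[
V\le Cm^{-2}E_1+C_m\varepsilon^{2r}E+C_mS .
\]
Taylor's formula gives $D(z_t,\hat z_t)\le2h^2\|u_t-\bar u_t\|_{z_t}^2$ and
\[
D(z_{t-1},\hat z_t)\ge\tfrac18h^2\|\bar u_t\|_{z_t}^2\ge\tfrac1{16}h^2\|u_t\|_{z_t}^2-\tfrac18h^2\|u_t-\bar u_t\|_{z_t}^2 .
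\]
So \eqref{e:breg} implies $h\Reg_1^T\le L+h^2(3V-E_1/16)$. Choose $m$ large and then $\varepsilon_0$ small. We obtain
\begin{equation}\label{e:step2}
h\Reg_1^T\le C+Ch^2\varepsilon^{2r}E_2-h^2E_1/32 .
\end{equation}

\emph{Step 3: the opponent.} We have $\langle u_{2t},\Delta\tilde x_{2t}\rangle\ge\frac h4\|u_{2t}\|_{z_{2t}}^2$. By \eqref{e:parts} and \eqref{e:XE}, $hE_2\le C+Ch\sqrt{TE_1}$. Then \eqref{e:step2} becomes
\[
h\Reg_1^T\le C+h^2\bigl(C\varepsilon^{2r}\sqrt{TE_1}-E_1/32\bigr).
\]
Maximizing over $E_1\ge0$ gives \eqref{e:goal}. \qed

\subsection{Proof of Proposition \ref{p:gnl}}
GNL shocks have a positive density. Their marginals are standard Gumbel because $\sum_ka_{ik}=1$, so Assumption \ref{a:1} holds after subtracting Euler's constant. Let $P_k$ be the probability of nest $k$ and $P_{i|k}$ the probability of $i$ within it. Then $x_i=\partial_i\varphi=\sum_kP_kP_{i|k}$, and
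\[
\partial_jP_k=P_k(P_{j|k}-x_j),\qquad\partial_jP_{i|k}=\lambda_k^{-1}P_{i|k}(\mathbf 1_{i=j}-P_{j|k}).
\]
It follows that
\[
W_{ij}=x_ix_j+\sum_k(\lambda_k^{-1}-1)P_kP_{i|k}P_{j|k}.
\]
This is a nonnegative combination of monomials in the $P_k$ and $P_{i|k}$. In particular it is bounded, which gives Assumption \ref{a:2}. Every partial derivative of such a monomial, of any order, is the same monomial times a polynomial in these probabilities. The polynomial is bounded, so \eqref{e:reg} holds. \qed

\subsection{Proof of Lemma \ref{l:rum}}
Let $\Gamma_k(z)=\int_{-\infty}^zg_k$. Since $g_k$ is odd, $\Gamma_k$ is supported in $[-2,2]$, and $\|\Gamma_k\|_{C^2}\le C\delta_1$. Let $\mathcal E_k$ be the set of pairs $(s,s')$ that differ only in attribute $k$, with $s_k=1$. Put $B_k(\ell)=\sum_{(s,s')\in\mathcal E_k}(\ell_s+\ell_{s'})^2$, which is positive on the closed simplex. Define
\[
\varphi(\theta)=\log\sum_se^{\theta_s}+\sum_{k=1}^d\ \sum_{(s,s')\in\mathcal E_k}\Gamma_k\Bigl(\frac{\theta_s-\theta_{s'}}2\Bigr)\frac{(\ell_s+\ell_{s'})^2}{B_k(\ell)} .
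\]
Then (i) holds and $\varphi(\theta+b\mathbf 1)=\varphi(\theta)+b$. If $\theta_s=b+\langle s,z\rangle$, then
\[
\varphi(\theta)=b+\sum_k\bigl[\log(2\cosh z_k)+\Gamma_k(z_k)\bigr].
\]
Differentiating in $z_k$ shows that the responses are $\tanh+g_k$.

We have $(\ell_s+\ell_{s'})^2=4\ell_s\ell_{s'}\cosh^2((\theta_s-\theta_{s'})/2)$. So each term of the double sum has the form
\begin{equation}\label{e:form}
\tilde\Gamma(\theta_s-\theta_{s'})\,\Phi(\ell)\prod_{i\in I}\ell_i,
\end{equation}
where $I=\{s,s'\}$, $\|\tilde\Gamma\|_{C^2}\le C\delta_1$, and $\Phi$ is smooth near the closed simplex. Now
\[
\partial_j\ell_i=\ell_i(\mathbf 1_{i=j}-\ell_j)=\ell_j(\mathbf 1_{i=j}-\ell_i).
\]
Hence, for any $I\supseteq\{s,s'\}$, applying $\partial_j$ to \eqref{e:form} gives a sum of terms of the same form with $I\cup\{j\}$ in place of $I$. The factor $\tilde\Gamma$ is differentiated only if $j\in\{s,s'\}$. Together with the formula $\ell_i\ell_j$ for the substitution effects of the MNL, this proves (iii).

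For a nonempty set $J\subseteq A$, let $\partial_J$ differentiate once in each variable of $J$. This differentiates each $\tilde\Gamma$ at most twice. So $\partial_J\varphi$ exists, is continuous, does not depend on the order of differentiation, and satisfies
\begin{equation}\label{e:mixed}
(-1)^{|J|-1}\partial_J\varphi=\bigl((|J|-1)!+O(\delta_1)\bigr)\prod_{j\in J}\ell_j .
\end{equation}
For small $\delta_1$ this is positive, and (ii) follows.

It remains to construct the shocks. Give $\RR^A/\RR\mathbf 1$ the Lebesgue measure in the coordinates $(\xi_j-\xi_i)_{j\ne i}$; this measure does not depend on $i$. Put $f(\xi)=(-1)^{N-1}\partial_A\varphi(-\xi)>0$. The integral of $f$ over the region where $i$ maximizes $\theta_j+\xi_j$ is
\[
\int_{\theta'_j\ge\theta_j\ (j\ne i)}(-1)^{N-1}\partial_A\varphi(\theta_i,\theta'_{-i})\,d\theta'_{-i}=\partial_i\varphi(\theta).
\]
To see this, integrate one variable at a time. The boundary terms at infinity vanish, because by \eqref{e:mixed} they are $O(\ell_i)$. Summing over $i$ shows that $f$ is a probability density. It is at most a constant times the corresponding density for the MNL, so it has finite first moments.

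Draw $\xi$ from $f$, normalize one fixed coordinate to zero, and add one independent Gaussian variable to all coordinates. The resulting vector $\epsilon$ has a positive density on $\RR^A$, and its surplus has gradient $\nabla\varphi$. Choose the mean of the Gaussian so that this surplus equals $\varphi$. If $e_i$ is the $i$-th unit vector, then $\EE\epsilon_i=\lim_{b\to\infty}(\varphi(be_i)-b)$. The limit is zero, since every product $\ell_s\ell_{s'}$ with $s\ne s'$ tends to zero. \qed

\subsection{Proof of Proposition \ref{p:game}}
Constants here depend only on $r$ and $a$, and $\gamma$ is taken small enough for each step. Put $\tau=K(S+1)$. The hypothesis on $T$ implies $T\ge\tau$. We use two small constants $c_0,c_1\in(0,1]$, chosen in Steps 2 and 6.

All our games give player $p$ the payoff
\[
U_p(s,s')=\tfrac12+\sum_{k=1}^ds_kV_{pk}(s'),
\]
where $s$ is her action and $s'$ is the opponent's. Let $v_{pkt}$ be the expectation of $V_{pk}$ under the opponent's strategy in period $t$. Define the score $z_{pkt}=\eta_p^{-1}\sum_{1\le t'\le t}v_{pkt'}$. By \eqref{e:ssa}, the mean of her $k$-th attribute in period $t$ is $m_{pkt}=q_k(\hat z_{pkt})$. Her regret is
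\begin{equation}\label{e:regattr}
\Reg_p^T=\sum_{k=1}^d\Bigl(\Bigl|\sum_{t=1}^Tv_{pkt}\Bigr|-\sum_{t=1}^Tv_{pkt}m_{pkt}\Bigr).
\end{equation}

\emph{Step 1: a slow learner.} Suppose that $\eta_p>c_0\tau$ for some $p$. Take $V_{p1}=1/2$ and let all other $V$'s be zero. Then $0\le\hat z_{p1t}\le t/(2\eta_p)$, so $m_{p1t}\le1/2$ for $t\le ac_0\tau$. Each such period adds at least $1/4$ to the regret, and no period subtracts from it. Hence $\Reg_p^T\ge c\tau$. From now on, $\eta_1,\eta_2\le c_0\tau$.

\emph{Step 2: the game.} Let $P=\lceil\pi\tau/(c_1\lambda^2M)\rceil$ and $\omega=\pi/P$. Then
\begin{equation}\label{e:omega}
\tfrac12c_1\lambda^2M\le\omega\tau\le c_1\lambda^2M,\qquad\omega\tau M\le K^{-2}.
\end{equation}
Both $S\omega$ and $S/\tau$ are at most $1/K$, so Lemma \ref{l:delay} applies with $\mu=\ii\omega$ and with $\mu=-1/\tau$. Call the first sequence $w_t$, with parameters $\nu,\alpha$. Call the second $y_t$, with coefficient $\nu'$. Then
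\[
|\nu|\le C\omega,\qquad|\re\nu|\le C\omega^2,\qquad|\nu'|\le C/\tau,\qquad|\hat y_t|\le Ce^{-t/\tau}.
\]
For an action $s'$, put
\[
\mathsf w(s')=1+\frac3{\kappa a}(s'_1+\ii s'_2),\qquad\mathsf y(s')=1+\frac3{\kappa a}s'_3 .
\]
For each $\zeta\in[-1,1]$, define a game by
\begin{align*}
V_{p1}+\ii V_{p2}&=\tfrac a3\eta_p\nu\,\mathsf w,\qquad V_{p3}=\tfrac a3\eta_p\nu'\mathsf y&&(p=1,2),\\
V_{2,r+4+j}&=\eta_2\Bigl(\frac{\im(\nu\,\mathsf w)}{|\alpha|\omega\tau}-\frac jK\,\nu'\mathsf y\Bigr)&&(|j|\le r),\\
V_{14}(s')&=c_0\Bigl(\sum_{|j|\le r}H_js'_{r+4+j}-\zeta\tau\nu'\mathsf y(s')\Bigr),
\end{align*}
and $V_{1k}=0$ for $k>4$. Each $V_{pk}$ is $O(c_0)$. Fix $c_0$ so that all payoffs lie in $[0,1]$.

We claim that for all $t$, both players $p$, and $|j|\le r$,
\begin{equation}\label{e:traj}
\begin{gathered}
z_{p1t}+\ii z_{p2t}=\tfrac a3(w_t-1),\qquad z_{p3t}=\tfrac a3(y_t-1),\\
z_{2,r+4+j,t}=\frac{\im w_t}{|\alpha|\omega\tau}+\frac jK(1-y_t).
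\end{gathered}
\end{equation}
For $t\le0$ all these quantities are zero. Suppose \eqref{e:traj} holds before period $t$. Since $|\hat w_t|,|\hat y_t|\le2$, we have $|\hat z_{pkt}|\le a$ for $k\le3$. By (a), the expectations of $\mathsf w$ and $\mathsf y$ under either player's strategy in period $t$ are $\hat w_t$ and $\hat y_t$. The recursions $\Delta w_t=\nu\hat w_t$ and $\Delta y_t=\nu'\hat y_t$ now give \eqref{e:traj} in period $t$.

Define the signal $\sigma_t=\sum_{|j|\le r}H_jm_{2,r+4+j,t}$ for $t\ge1$, and $\sigma_t=0$ for $t\le0$. It satisfies $|\sigma_t|\le1$, and by \eqref{e:traj} it does not depend on $\zeta$. Let $\Sigma_t=\sum_{t'\le t}\sigma_{t'}$ and $\eta_*=\eta_1/c_0\le\tau$. Then
\begin{equation}\label{e:m14}
v_{14t}=c_0(\sigma_t-\zeta\tau\nu'\hat y_t),\qquad m_{14t}=q\Bigl(\frac{\hat\Sigma_t+\zeta\tau(1-\hat y_t)}{\eta_*}\Bigr).
\end{equation}
From her first two attributes, player 1 earns
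\[
\sum_{t=1}^T\sum_{k=1}^2v_{1kt}m_{1kt}=\frac{\eta_1\kappa a^2}9\Bigl(\re\nu\sum_{t=1}^T|\hat w_t|^2-\re(w_T-1)\Bigr)\le C\tau\omega^2T+C\tau .
\]
Her third attribute, and the term of $v_{14t}$ that contains $\hat y_t$, earn at most $C\sum_t|\hat y_t|\le C\tau$. By \eqref{e:regattr},
\begin{equation}\label{e:R1}
\Reg_1^T\ge-c_0\sum_{t=1}^T\sigma_tm_{14t}-C\tau\omega^2T-C\tau .
\end{equation}

\emph{Step 3: the size of the signal.} For real $t$ put $Z_t=\sin(\omega t+\arg\alpha)/(\omega\tau)$. For every integer $t$ put $\sigma_t^*=(\mathsf H^rq)(Z_t)$. By \eqref{e:traj} and Lemma \ref{l:delay},
\[
\hat z_{2,r+4+j,t}=Z_t+j/K+O(K^{-1}e^{-t/\tau}).
\]
Since $q$ is $2$-Lipschitz,
\begin{equation}\label{e:sig}
\sigma_t=\sigma_t^*+O(K^{-1}e^{-t/\tau})\qquad(t\ge1).
\end{equation}
The function $\mathsf H^rq$ is odd and $Z_{t+P}=-Z_t$, so $\sigma^*_{t+P}=-\sigma^*_t$.

Write $\sum_{\rm per}$ for the sum of a $P$-periodic sequence over $P$ consecutive integers. Let $t_0$ be a real zero of $Z$. For $|t-t_0|\le P/2$,
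\begin{equation}\label{e:Z}
\frac{2|t-t_0|}{\pi\tau}\le|Z_t|\le\frac{|t-t_0|}\tau .
\end{equation}
Thus $\sum_{\rm per}e^{-|Z_t|/M}\le CM\tau$. By (c), $|\sigma_t^*|\le C\lambda e^{-|Z_t|/M}$. Using Jensen's inequality for the moving average, we get
\begin{equation}\label{e:energy}
\sum_{\rm per}|\sigma_t^*|\le C\lambda M\tau,\qquad\sum_{\rm per}\bigl[(\sigma_t^*)^2+(\bar\sigma_t^*)^2\bigr]\le C\lambda^2M\tau .
\end{equation}
The sum of $\sigma^*$ over any $2P$ consecutive periods is zero. Together with \eqref{e:sig}, \eqref{e:energy} and $\lambda M\le1/K$, this gives
\begin{equation}\label{e:Sigma}
|\Sigma_t|+|\hat\Sigma_t|\le C\tau/K\qquad\text{for all }t .
\end{equation}

\emph{Step 4: the moving average fails to predict the signal.} We claim that
\begin{equation}\label{e:gain}
\sum_{\rm per}\Bigl[\tfrac12(\sigma_t^*)^2-\sigma_t^*\bar\sigma_t^*\Bigr]\ge c\lambda^2M\tau .
\end{equation}
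Let $f_t=\chi(Z_t/M)\sin(\pi KZ_t)$, which also satisfies $f_{t+P}=-f_t$. By (c), $\sum_{\rm per}(\sigma_t^*-\lambda f_t)^2\le C\gamma^2\lambda^2M\tau$. By \eqref{e:energy} and Cauchy--Schwarz, replacing $\sigma^*$ with $\lambda f$ changes the left side of \eqref{e:gain} by at most $C\gamma\lambda^2M\tau$. So it suffices to show that $\sum_{\rm per}(\frac12f_t^2-f_t\bar f_t)\ge cM\tau$.

Sum over a period centered at $t_0$. By \eqref{e:omega}, it contains the interval $|t-t_0|\le5M\tau$, and on that interval $dZ_t/dt=\pm\tau^{-1}(1+O(K^{-2}))$ with a fixed sign. By \eqref{e:Z}, the summand vanishes unless $|t-t_0|\le4M\tau$. Cover these $t$ by $O(MK)$ consecutive blocks of $2(S+1)$ integers.

Put $\vartheta=\pi K/\tau=\pi/(S+1)$. On a block $B$ and the $S$ periods before it,
\[
f_t=\chi_B\sin(\pm\vartheta t+\phi_B)+O(1/K),
\]
where $\phi_B$ is a constant and $\chi_B$ is the value of $\chi(Z_t/M)$ at the first point of $B$. For any integer $k$,
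\[
\sum_{t\in B}\sin(\pm\vartheta t+\phi_B)\sin(\pm\vartheta(t-k)+\phi_B)=(S+1)\cos(k\vartheta).
\]
Moreover $\sum_{k=1}^S\cos(k\vartheta)=0$. So the block contributes $(S+1)(\chi_B^2/2+O(1/K))$. By \eqref{e:Z}, at least $cMK$ blocks have $\chi_B=1$. The total is at least $(S+1)(cMK-CM)\ge cM\tau$, which proves \eqref{e:gain}.

\emph{Step 5: averaging over the games.} Let $\zeta$ be uniform on $[-1,1]$, and define
\[
\psi(x)=\frac1{2\tau}\int_{-\tau}^{\tau}q\Bigl(\frac{x+v}{\eta_*}\Bigr)dv,\qquad\Psi(x)=\int_0^x\psi .
\]
The laws of $\zeta\tau(1-\hat y_t)$ and $\zeta\tau$ are at total variation distance at most $|\hat y_t|$. So \eqref{e:m14} gives $|\EE m_{14t}-\psi(\hat\Sigma_t)|\le2|\hat y_t|$, and these errors sum to $O(\tau)$. Since $q$ is odd,
\[
\psi'(x)=\frac1{2\tau}\Bigl[q\Bigl(\frac{\tau+x}{\eta_*}\Bigr)+q\Bigl(\frac{\tau-x}{\eta_*}\Bigr)\Bigr].
\]
Put $b=q(\tau/\eta_*)\in[1/3,1]$. By (b), $|\tau\psi'(x)-b|\le4|x|/\tau$ for $|x|\le\tau/2$. Hence $\psi'=(b+O(1/K))/\tau$ on the range \eqref{e:Sigma}, however small $\eta_1$ is.

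Since $\Sigma_t=\Sigma_{t-1}+\sigma_t$ and $\hat\Sigma_t=\Sigma_{t-1}+\bar\sigma_t$, Taylor's formula at $\Sigma_{t-1}$ gives
\[
\Psi(\Sigma_t)-\Psi(\Sigma_{t-1})-\sigma_t\psi(\hat\Sigma_t)=\frac b\tau\Bigl(\tfrac12\sigma_t^2-\sigma_t\bar\sigma_t\Bigr)+O\Bigl(\frac{\sigma_t^2+\bar\sigma_t^2}{K\tau}\Bigr).
\]
Sum over $1\le t\le T$. On the left, $|\Psi(\Sigma_T)|\le|\Sigma_T|\le\tau$. On the right, both $\sigma_t-\sigma_t^*$ and $\bar\sigma_t-\bar\sigma_t^*$ are $O(e^{-t/\tau})$, so replacing $\sigma$ with $\sigma^*$ costs $O(1)$. After this replacement, \eqref{e:energy} and \eqref{e:gain} show that each complete stretch of $P$ periods contributes at least $c\lambda^2M$. The last, incomplete stretch contributes at least $-C$. Therefore
\begin{equation}\label{e:avg}
-\EE\sum_{t=1}^T\sigma_tm_{14t}\ge c\lambda^2M\omega T-C\tau .
\end{equation}

\emph{Step 6: conclusion.} By \eqref{e:R1} and \eqref{e:avg},
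\[
\EE\Reg_1^T\ge\omega T\,(c\lambda^2M-C\omega\tau)-C\tau,
\]
and the constants here do not depend on $c_1\le1$. Fix $c_1$ so small that, by \eqref{e:omega}, the bracket is at least half of its first term. Then
\[
\EE\Reg_1^T\ge c\lambda^4M^2T/\tau-C\tau .
\]
This is at least $\tau$ once $T\ge C\tau^2\lambda^{-4}M^{-2}$. So for some $\zeta$ the game has $\Reg_1^T\ge\tau$. Since $KS\le\tau\le2KS$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{t:lower}}
Constants here depend on $r$ and $\delta$. Take $\delta_1$ from Lemma \ref{l:rum}. For $k=1,2,3$ let
\[
g_k(z)=(z-\tanh z)\,\chi(z/a).
\]
Then $|g_k'|\le Ca^2$, and we fix $a\in(0,1]$ so that this is at most $\delta_1$. Hypothesis (a) of Proposition \ref{p:game} holds with $\kappa=1$. Let $\gamma$ be the constant of that proposition.

We first prove (ii). Let $\Lambda\ge\max(4,r,1/\gamma)$ be a constant to be chosen, and put $K_i=\Lambda^i$ and $b_i=i^{-3/2}$. For $k\ge4$ let $g_k=g$, where
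\begin{equation}\label{e:g}
g(z)=\delta_2\,\chi(z)\sum_{i\ge1}b_iK_i^{-r}\sin(\pi K_iz).
\end{equation}
The series converges in $C^r$, and $\|g\|_{C^r}\le C\delta_2$ uniformly in $\Lambda$. Fix $\delta_2\in(0,1]$ so that $\|g\|_{C^r}\le\delta_1$. Lemma \ref{l:rum} gives a model $F\in\F_r(N,L)$, with $L$ depending only on $r$ and $\delta$, that is as close to the MNL as required. Since $\delta_1\le1/10$ and $\cosh^2z\ge1+z^2$, the response $q=\tanh+g$ satisfies (b).

Fix $j\ge1$. We check (c) with $K=K_j$, $M=1$ and $\lambda=\delta_2b_jK^{-r}$. For smooth $f$,
\begin{equation}\label{e:filter}
|\mathsf H^rf(z)|\le\min\Bigl(\sup|f|,\ K^{-2r}\sup|f^{(2r)}|\Bigr),
\end{equation}
where the suprema are over $[z-r/K,z+r/K]$. We apply $\mathsf H^r$ to each part of $q$.
\begin{itemize}
\item The term $i=j$ of \eqref{e:g} gives $\lambda\sin(\pi Kz)\sum_l|H_l|\chi(z+l/K)$, which equals $\lambda\chi(z)\sin(\pi Kz)+O(\lambda/K)$.
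\item A term $i\ne j$ gives at most $C\lambda(b_i/b_j)\Lambda^{-r|i-j|}$ in absolute value. For $i>j$ use the first bound in \eqref{e:filter}, and for $i<j$ use the second. Since $b_i/b_j\le(1+|i-j|)^{3/2}$, these terms sum to $O(\lambda/\Lambda)$.
\item The function $\tanh$ gives $O(K^{-2r}e^{-|z|})$. This is $O(\lambda\Lambda^{-1}e^{-|z|})$, because $K^{-r}/b_j\le j^{3/2}\Lambda^{-j}\le1/\Lambda$.
\end{itemize}
The first two contributions vanish outside $[-3,3]$. So the error in (c) is at most $C\lambda\Lambda^{-1}e^{-|z|}$, with $C$ independent of $\Lambda$ and $j$. Fix $\Lambda$ so large that (c) holds for every $j$.

Let $n=T/S^2$. Proposition \ref{p:game} now gives a constant $C_2\ge1$ such that $\Reg(F,\eta,S,T)\ge cK_jS$ for all $\eta$ whenever $n\ge C_2j^6K_j^{4r+2}$. If $n$ exceeds a constant, there is a largest such $j$. It satisfies $j\le\log n$ and $n<C_2(j+1)^6(\Lambda K_j)^{4r+2}$. Since $6\le4r+2$, we get $K_j\ge cn^{1/(4r+2)}/\log n$. This proves (ii).

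For (i), keep only the $j$-th term of \eqref{e:g} and replace $b_j$ by $1$. All the estimates above remain valid, and the condition becomes $n\ge C_2K_j^{4r+2}$. The largest such $j$ has $K_j\ge cn^{1/(4r+2)}$. \qed

\subsection{Proof of Theorem \ref{t:tails}}
Take $\delta=1/2$, and let $a$ and $g_1,g_2,g_3$ be as in the previous proof. Let $K$ be large and $M=K^{(r-1)/2}\ge2$. We apply Lemma \ref{l:rum} twice, with these $g_1,g_2,g_3$. The model $F^0$ has $g_k=0$ for $k\ge4$. The model $F^1$ has
\[
g_k(z)=\frac{\delta_2}{KM}\,\chi(z)\sin(\pi KMz)\qquad(k\ge4),
\]
where the constant $\delta_2\in(0,1]$ is small enough that $|g_k'|\le\delta_1$. Let $\varphi^0,\varphi^1$ be their surpluses.

Define $F$ as follows. With probability $1-1/M$, draw the shock from $F^0$. Otherwise draw it from $F^1$ and multiply it by $M$. Then $F$ satisfies Assumption \ref{a:1}, and
\[
\varphi(\theta)=(1-1/M)\,\varphi^0(\theta)+\varphi^1(\theta/M).
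\]
In particular $\varphi(0)\le C$. Recall that $\partial_i^2\varphi=\sum_{j\ne i}W_{ij}$. By Lemma \ref{l:rum}(iii), each derivative of $\varphi$ of order $k\in\{2,\dots,r+1\}$ is therefore bounded by
\[
C+CM^{-k}(KM)^{k-2}\le C+CK^{r-1}M^{-2}\le C .
\]
So $F$ has the regularity stated in the theorem, with $L$ independent of $K$.

The responses of $F$ satisfy (a) with $\kappa=1-M^{-1}+M^{-2}$. For $k\ge4$ they equal
\[
q(z)=(1-1/M)\tanh z+M^{-1}q^1(z/M),
\]
where $q^1=\tanh+g_4$ is the response of $F^1$. Both $\tanh$ and $q^1$ satisfy (b). Hence $q'(z)\le2/(1+|z|)$ and $q(1)\ge\frac12\tanh1\ge1/3$, so $q$ satisfies (b).

The oscillating part of $q$ is $\lambda\chi(z/M)\sin(\pi Kz)$, where $\lambda=\delta_2/(KM^2)=\delta_2K^{-r}$. The operator $\mathsf H^r$ changes it by $O(\lambda/K)$, and only for $|z|\le3M$. By \eqref{e:filter}, the two $\tanh$ terms contribute $O(K^{-2r}e^{-|z|/M})$. So (c) holds once $K$ exceeds a constant.

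Finally, $K^2\lambda^{-4}M^{-2}=\delta_2^{-4}K^{3r+3}$. Take $K=c\,(T/S^2)^{1/(3r+3)}$ with $c$ small. This $K$ is large enough when $T\ge CS^2$, and Proposition \ref{p:game} gives the theorem. \qed

\end{document}
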